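# Identifying the solution in derivative-free constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bound constrained minimization of a continuous function, everywhere dense sampling solves the problem, because the best sampled point approaches the set of global minimizers. Di Pillo, Liuzzi, Lucidi, Piccialli and Rinaldi extended the everywhere dense convergence of DIRECT to continuous nonlinear constraints. We ask whether a solution can then be picked out of the samples. Under continuity alone it cannot. For every method based on function values, even an adaptive and randomized one, there is a problem with a linear objective, one constraint and a unique solution on which the method fails with probability one. We then determine the information that is needed. To every class of continuous constraint functions that contains the 1-Lipschitz functions and is closed under maxima, minima, addition of constants and uniform limits, we attach a closed subset $K$ of the box. The class is solvable if and only if $K$ is empty, and the least worst-case asymptotic error is a covering radius determined by $K$. We also show that continuous constraints in the Sobolev space $W^{s,r}$ of integer order $s$, in $n$ variables, form a solvable class if and only if $sr>n$.

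**Keywords.** Global Optimization, Derivative-Free Optimization, DIRECT-type Algorithm, Everywhere Dense Convergence, Global Information

## 1 Introduction

We consider the problem

$$
\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad x\in\mathcal D=\{x\in\mathbb R^n: l\le x\le u\},\tag{1}
$$

where $l<u$ and the functions $f:\mathcal D\to\mathbb R$, $g:\mathcal D\to\mathbb R^p$, $h:\mathcal D\to\mathbb R^m$ are continuous and known only through their values.

When there are only bounds, the role of global information is well understood. An algorithm reaches the global minimum of every continuous function if and only if its samples are dense [14]. Stephens and Baritompa [13] showed that algorithms using only local information cannot concentrate their samples on the solutions. Nevertheless, the best point found by an everywhere dense algorithm such as DIRECT [7] always approaches the solution set.

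When there are general constraints, finite guarantees are available under Lipschitz conditions with known constants, see e.g. [11, 15]. Without such information, convergence is usually argued through the density of the samples, see e.g. [6, Appendix D]. In particular, Di Pillo, Liuzzi, Lucidi, Piccialli and Rinaldi [4] select hyperintervals first by a feasibility measure and then by the objective function. They prove everywhere dense convergence assuming only continuity. Thus some sampled points approach a solution, but the theory does not say which ones, and possibly none of them is feasible. In the experiments of [4], the final point is chosen with a fixed feasibility tolerance of $10^{-4}$.

Here we ask which global information on the constraints is needed to *identify* a solution in the limit. To our knowledge this question has not been studied. We obtain the following answers.

(i) Continuity is not enough. Every method fails almost surely on some problem with a linear objective and one constraint. Moreover, no method has a smaller worst-case asymptotic error than the one that always returns the center of $\mathcal D$.

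(ii) For the classes of constraints described in the abstract, we give a necessary and sufficient condition for solvability and the exact value of the least worst-case asymptotic error. A deterministic method with prescribed sample points is optimal. The condition is strictly weaker than the existence of a common modulus of continuity.

(iii) For continuous constraints in $W^{s,r}$, with $s$ an integer, the threshold is $sr>n$.

(iv) The feasibility measure of [4] loses essential information. Problems with one equality constraint that changes sign at a solution can all be solved from $f$ and $h$, but not from $f$ and $|h|$.

The closest results of this type belong to other fields. Dembo and Peres [3] give a topological criterion for testing hypotheses in the limit. Colbrook, Mezić and Stepanenko [2] build adversarial dynamical systems by successive changes that respect the data already seen, and show that certain spectral problems cannot be solved by a single limit. Our negative results use the same principle, organized along a tree as in computability theory [12]. The set $K$ is modelled on the Cantor–Bendixson kernel and on Hurewicz-type dichotomies [8]. Measuring regularity by a general distance follows Munos [10].

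Section 2 defines methods and recalls how to select a point when a modulus of continuity is available. Section 3 introduces the classes and their kernels. Section 4 constructs the difficult problems and proves the main result, Proposition 6. Section 5 treats Sobolev constraints and sign changes, and Section 6 concludes.

We write $\mathcal F$, $X^*$ and $f^*$ for the feasible set, the solution set and the optimal value of (1), and we require $\mathcal F\ne\emptyset$. As in [4], the feasibility measure is

$$
w(x)=\big\|\big(\max\{0,g(x)\},\,h(x)\big)\big\|.
$$

The norm is Euclidean. Balls, open sets and interiors are relative to $\mathcal D$, and $\operatorname{dist}(A,B)=\inf\{\|a-b\|:a\in A,\ b\in B\}$.

## 2 The selection problem

**Definition 1** *A* method with $q$ outputs *consists of a random seed and a sequence of Borel rules. At step $k=1,2,\dots$, using the seed and the values received so far, it chooses $x_k\in\mathcal D$, receives $f(x_k),g(x_k),h(x_k)$, and returns a list $Y_k$ of $q$ points of $\mathcal D$. A run* solves *the problem if $\operatorname{dist}(Y_k,X^*)\to0$. The* asymptotic error $e(M,P)$ *of method $M$ on problem $P$ is the essential supremum, over the seed, of $\limsup_k\operatorname{dist}(Y_k,X^*)$.*

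For $q=1$, solving the problem is equivalent to $w(Y_k)\to0$ and $f(Y_k)\to f^*$. For $q>1$ only one point of the list has to be good. The points returned need not have been evaluated, and no stopping criterion is required. The algorithms of [4], with or without local searches, become methods once a rule for reporting a point is added. A class of problems is *solvable* if a single method with one output solves each of them with probability one.

### 2.1 Exploiting a modulus of continuity

The following rule is the usual regularization by relaxed constraints, see e.g. [5]. It is defined by finite sets $S_j\subset\mathcal D$ and tolerances $\tau_j\to0$.

> **$j$-th stage of the Tolerance Method**
>
> **Step 1:** evaluate the problem functions on $S_j$.
>
> **Step 2:** let $\hat x_j$ minimize $f$ on $\{x\in S_j: w(x)\le\tau_j\}$; if this set is empty, let $\hat x_j=l$.
>
> **Step 3:** return $\hat x_j$ until the next stage is completed.

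**Proposition 1** *Suppose that there are $x^*\in X^*$ and $y_j\in S_j$ such that $y_j\to x^*$ and $w(y_j)\le\tau_j$ for all large $j$. Then $\operatorname{dist}(\hat x_j,X^*)\to0$.*

**Proof.** For large $j$ we have $w(\hat x_j)\le\tau_j$ and $f(\hat x_j)\le f(y_j)$. Hence every accumulation point of $\{\hat x_j\}$ is feasible and has value at most $f^*$. □

For example, let $S_j$ be the set of centroids at iteration $j$ of the two-level algorithm of [4], and let $\Delta_j$ be the largest diagonal in the partition. By [4, Proposition 5] every nested sequence of hyperintervals shrinks to a point, so $\Delta_j\to0$. Let $\omega$ be a positive nondecreasing function on $(0,\infty)$ with $\omega(t)\to0$ as $t\to0$, and set $\tau_j=\sqrt{\omega(\Delta_j)}$. Proposition 1 then applies whenever $w(x)=O(\omega(\|x-x^*\|))$ near one solution $x^*$. In particular, the choice

$$
\tau_j=\big(\log(e+1/\Delta_j)\big)^{-1/2}\tag{2}
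$$

solves all problems with Hölder continuous constraints, whatever the exponents and constants.

## 3 General classes of constraint functions

**Definition 2** *A set $\mathcal B\subseteq C(\mathcal D)$ is* admissible *if it contains all 1-Lipschitz functions and is closed under the maximum and the minimum of two functions, addition of constants and uniform limits. We denote by $\mathcal P(\mathcal B)$ the class of problems (1) for which there is $L>0$ such that all the functions $g_i/L$ and $\pm h_i/L$ belong to $\mathcal B$.*

The constant $L$ is not given to the method. Typical admissible sets are

$$
\mathcal B_\kappa=\{\varphi\in C(\mathcal D):\ \varphi(x)-\varphi(z)\le\kappa(x,z)\ \text{ for all }x\ne z\},\tag{3}
$$

where $\|x-z\|\le\kappa(x,z)\le\infty$ and $\kappa$ need not be symmetric.

Given an admissible $\mathcal B$, define

$$
d(x,z)=\sup_{\varphi\in\mathcal B}\big(\varphi(x)-\varphi(z)\big),\qquad N_\varepsilon(z)=\{x\in\mathcal D: d(x,z)\le\varepsilon\}.
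$$

The function $d$ is lower semicontinuous on $\mathcal D\times\mathcal D$ and satisfies

$$
d(z,z)=0,\qquad d(x,z)\ge\|x-z\|,\qquad d(x,z)\le d(x,y)+d(y,z).
$$

For a problem in $\mathcal P(\mathcal B)$ we have

$$
w(x)\le\sqrt{p+m}\;L\,d(x,z)\qquad\text{for all }x\in\mathcal D,\ z\in\mathcal F.\tag{4}
$$

**Definition 3** *A finite set $S\subset\mathcal D$ is an* $\varepsilon$-cover *of $T\subseteq\mathcal D$ if $S$ meets $N_\varepsilon(z)$ for every $z\in T$. The set $T$ is* coverable *if it has an $\varepsilon$-cover for every $\varepsilon>0$. The* kernel $K$ *of $\mathcal B$ is the closed set obtained by removing from $\mathcal D$ every open set that is a countable union of coverable sets.*

**Proposition 2** *The kernel has the following properties:*

*i) $\mathcal D\setminus K$ is the union of an increasing sequence of coverable sets;*

*ii) $K$ is the largest closed set with no nonempty, relatively open, coverable subset. In particular, $K$ has no isolated points.*

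**Proof.** Point i). Countably many of the removed open sets already have union $\mathcal D\setminus K$, and finite unions of coverable sets are coverable.

Point ii). If $U$ is open and $U\cap K$ is coverable, then $U$ is a countable union of coverable sets by point i), so $U\cap K=\emptyset$. Singletons are coverable, so $K$ has no isolated points.

Now let $A$ be closed, with $A\setminus K\ne\emptyset$. The closure of a coverable set is coverable, because $d$ is lower semicontinuous. By point i) and Baire's theorem, applied to the locally compact space $A\setminus K$, some nonempty relatively open subset of $A$ is coverable. □

Near a point of $K$, no finite set of samples is close in the sense of $d$ to all of $K$. To handle randomized methods we need the same statement for measures. Its proof combines the triangle inequality with the familiar passage from fractional to integral covers, cf. [9].

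**Proposition 3** *Let $U$ be an open set that meets $K$. There is $\varepsilon>0$ such that, for every finite Borel measure $\nu$ on $\mathcal D$ and every $\eta>0$, some $z\in U\cap K$ satisfies $\nu(N_\varepsilon(z))<\eta$.*

**Proof.** Choose an open set $U'$ that meets $K$, and $\rho>0$, such that all points of $\mathcal D$ within distance $\rho$ of $U'$ lie in $U$. By Proposition 2 there is $\varepsilon\in(0,\rho)$ such that $U'\cap K$ has no $2\varepsilon$-cover. Suppose that, for some $\nu$ and $\eta$,

$$
\nu(N_\varepsilon(y))\ge\eta\qquad\text{for all }y\in U\cap K.\tag{5}
$$

For a finite set $S$, let $G(S)$ be the closed set of all $y$ such that $S$ meets $N_\varepsilon(y)$.

Draw $J$ independent points with law $\nu/\nu(\mathcal D)$. By (5), a given $y\in U\cap K$ has none of them in $N_\varepsilon(y)$ with probability at most $(1-\eta/\nu(\mathcal D))^J$. Taking $J$ large and using Fubini's theorem, we find a finite set $S'$ with

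$$
\nu\big((U\cap K)\setminus G(S')\big)<\eta/2 .
$$

By point i) of Proposition 2, there is also a finite set $S''$ with $\nu((\mathcal D\setminus K)\setminus G(S''))<\eta/2$. Hence $S=S'\cup S''$ satisfies $\nu(U\setminus G(S))<\eta$.

Let $z\in U'\cap K$. The set $N_\varepsilon(z)$ lies in $U$ and has measure at least $\eta$, so it contains a point $y\in G(S)$. Thus some $x\in S$ satisfies $d(x,z)\le d(x,y)+d(y,z)\le2\varepsilon$. This makes $S$ a $2\varepsilon$-cover of $U'\cap K$, a contradiction. □

## 4 Solvable and unsolvable classes

### 4.1 Constructing difficult constraints

Assume in this subsection that $K\neq\emptyset$. Fix $c\in\mathbb R^n$ such that $c^\top x$ is not constant on any nonempty relatively open subset of $K$. Such a vector exists: each member of a countable base of $K$ contains two distinct points, and therefore excludes at most a hyperplane of vectors $c$.

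We work with finite families of binary trees. Each node $\sigma$ has a depth $|\sigma|$, equal to $0$ for the roots, and carries a closed ball $B_\sigma$. To *split* a leaf $\sigma$ is to give it two children whose balls

- lie in the interior of $B_\sigma$,
- have radii at most $2^{-|\sigma|-1}$, and
- have disjoint images under $x\mapsto c^\top x$.

An infinite sequence of splittings produces at least one infinite branch, by König's lemma. The balls along such a branch have a single common point, which we call a *branch point*. It is interior to each of these balls.

**Proposition 4** *Let the roots carry finitely many disjoint closed balls centered in $K$. One can define an initial function $g_1\in\mathcal B$, and a way of updating the current function $g_k\in\mathcal B$ when a leaf is split, such that:*

*i) given any leaf, any finite Borel measure $\nu$ and any $\eta>0$, the leaf can be split so that $\nu(\{g_{k+1}\ne g_k\})<\eta$;*

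*ii) along any sequence of such splittings, $g_k$ converges uniformly to a nonnegative $g\in\mathcal B$ whose zeros are exactly the branch points.*

**Proof.** Each node $\sigma$ will carry a number $\delta_\sigma>0$ and a function $\varphi_\sigma\in\mathcal B$ such that the open set $V_\sigma=\{\varphi_\sigma<0\}$ meets $K$ and $\{\varphi_\sigma\le0\}\subseteq B_\sigma$. For a root with center $b$ and radius $\rho$, we take $\varphi_\sigma(x)=\|x-b\|-\rho$.

As soon as $\varphi_\sigma$ is defined, we reserve the balls of the two future children. We choose them inside $V_\sigma$, centered in $K$, and with the properties required for a splitting. This is possible by the choice of $c$. Let $\varepsilon',\varepsilon''$ be given by Proposition 3 for the two corresponding open balls, and set

$$
\delta_\sigma=\min\{\varepsilon'/2,\ \varepsilon''/2,\ 2^{-|\sigma|}\}.
$$

The current function is

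$$
g_k=\min_\sigma\ \max\{\varphi_\sigma,\delta_\sigma\}\in\mathcal B,
$$

where the minimum runs over the existing nodes.

Point i). Let $\sigma$ be the leaf, and consider its first reserved ball, with center $b'$ and radius $\rho'$. Proposition 3 gives a point $z\in K$ with $\|z-b'\|<\rho'$ and $\nu(N_{\varepsilon'}(z))<\eta/4$. By regularity of $\nu$, there is a compact set $C'$ disjoint from $N_{\varepsilon'}(z)$ with $\nu(\mathcal D\setminus C')<\eta/2$.

For each $x\in C'$, some $\varphi\in\mathcal B$ satisfies $\varphi(x)-\varphi(z)>\varepsilon'$, and this inequality persists in a neighborhood of $x$. Taking the maximum of finitely many functions $\varphi-\varphi(z)-\varepsilon'/2$, we obtain $\psi\in\mathcal B$ with

$$
\psi(z)<0,\qquad \psi>\varepsilon'/2\ge\delta_\sigma\ \text{ on }C'.
$$

(If $C'$ is empty, let $\psi$ be a negative constant.) The first child $\tau$ receives

$$
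\varphi_\tau(x)=\max\{\varphi_\sigma(x),\ \psi(x),\ \|x-b'\|-\rho'\}.
$$

Then $z\in V_\tau\cap K$ and $\{\varphi_\tau\le0\}\subseteq B_\tau$. The second child is defined in the same way, with a compact set $C''$.

If $g_{k+1}(x)\ne g_k(x)$, then for one of the children $\tau$ we have

$$
\varphi_\tau(x)<g_k(x)\le\max\{\varphi_\sigma(x),\delta_\sigma\}\le\max\{\varphi_\tau(x),\delta_\sigma\}.
$$

It follows that

$$
\varphi_\tau(x)<g_k(x)\le\delta_\sigma.\tag{6}
$$

In particular $x\notin C'\cap C''$, which proves point i).

Point ii). The functions $g_k$ are positive and decrease to a limit $g\ge0$. If $g(x)\ne g_k(x)$, apply (6) to the first later splitting that changes the value at $x$. This shows that $g_k-g\le2^{-\ell_k}$, where $\ell_k$ is the least depth of a node split at stage $k$ or later. There are finitely many nodes of each depth, and each is split at most once. Hence $\ell_k\to\infty$, the convergence is uniform, and $g\in\mathcal B$.

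A branch point lies in $V_\sigma$ for every $\sigma$ on its branch. So $g\le\delta_\sigma$ at that point for all these $\sigma$, and $g$ vanishes there.

Conversely, let $g(x)=0$. There are nodes $\sigma_i$ with $\max\{\varphi_{\sigma_i}(x),\delta_{\sigma_i}\}\to0$, and their depths tend to infinity because every $\delta_\sigma$ is positive. By König's lemma, there is an infinite branch each of whose nodes $\sigma$ is an ancestor of infinitely many $\sigma_i$. The functions $\varphi_\sigma$ increase from parent to child, so $\varphi_\sigma(x)\le0$ and $x\in B_\sigma$ along this branch. □

The next proposition says that a method does not notice such changes.

**Proposition 5** *Fix an objective function and a method. Let $g_1,g_2,\dots$ be continuous scalar constraint functions converging uniformly to $g$. Let $\nu_k$ be the sum of the laws of $x_1,\dots,x_k$ when the method is applied with the constraint $g_k\le0$. Suppose that $\nu_k(\{g_{k+1}\ne g_k\})\le2^{-k}$ for all $k$. Then, for every $k$, the first $k$ steps with $g$ and with $g_k$, run from the same seed, coincide with probability at least $1-2^{1-k}$.*

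**Proof.** Let $E_j$ be the event that one of the first $j$ points chosen with $g_j$ lies in $\{g_{j+1}\ne g_j\}$. Its probability is at most $2^{-j}$, and outside $E_j$ the first $j$ steps with $g_j$ and with $g_{j+1}$ coincide. Outside $\bigcup_{j\ge k}E_j$, induction on $j$ shows that all the $g_j$ with $j\ge k$ give the same first $k$ points and the same values at them. The limit $g$ takes these values as well. □

### 4.2 The main result

For a nonempty compact set $A\subseteq\mathcal D$, let

$$
R_q(A)=\min_{Y\in\mathcal D^q}\ \max_{a\in A}\ \operatorname{dist}(a,Y)
$$

be the least radius of $q$ balls that cover $A$.

**Proposition 6** *Let $\mathcal B$ be admissible, with kernel $K$, and let $q\ge1$. Then:*

*i) a Tolerance Method whose sets $S_j$ depend only on $\mathcal B$ solves every problem in $\mathcal P(\mathcal B)$ that has a solution outside $K$;*

*ii) if $K\ne\emptyset$, there is a linear function $f$ with the following property. For every method with $q$ outputs there is $g\in\mathcal B$ such that $\min\{f(x):g(x)\le0,\ x\in\mathcal D\}$ has a unique solution, and the method solves this problem with probability zero;*

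*iii) the least worst-case asymptotic error of a method $M$ with $q$ outputs is*

$$
\min_M\ \sup_{P\in\mathcal P(\mathcal B)}e(M,P)=\max_{v\in\mathcal D}R_q(K\cup\{v\}),\tag{7}
$$

*and it is attained by a deterministic method with prescribed sample points.*

*In particular, $\mathcal P(\mathcal B)$ is solvable if and only if $K=\emptyset$, that is, if and only if $\mathcal D$ is a countable union of coverable sets.*

**Proof.** Point i). Write $\mathcal D\setminus K=\bigcup_jT_j$ as in Proposition 2. Let $S_j$ be a nonempty $4^{-j}$-cover of $T_j$, and let $\tau_j=2^{-j}$. If $x^*\in X^*\setminus K$, then for large $j$ some $y_j\in S_j$ satisfies $d(y_j,x^*)\le4^{-j}$. Hence $y_j\to x^*$, and (4) gives $w(y_j)\le\tau_j$ for large $j$. Proposition 1 applies.

Point ii). Let $f(x)=c^\top x$, and use Proposition 4 with a single root. At stage $k$, run the method for $k$ steps with the constraint $g_k$. Let $\nu_k$ be as in Proposition 5, and let $\mu_k(B)$ be the expected number of entries of $Y_k$ in the set $B$.

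Descend from the root to a leaf, always moving to a child whose ball has the smaller value of $\mu_k$. The balls of two siblings are disjoint subsets of the ball of their parent. Therefore

$$
\mu_k(B_\sigma)\le q\,2^{-|\sigma|}\qquad\text{for every node $\sigma$ visited at stage }k.\tag{8}
$$

Split the leaf reached, with $\nu=\nu_k$ and $\eta=2^{-k}$.

Let $g$ be the limit function. Its feasible set is the nonempty compact set of branch points. The function $f$ is injective on this set, so the solution $x^*$ is unique.

Let $\sigma$ be a node on the branch of $x^*$. It has infinitely many descendants, so it is visited at infinitely many stages. By (8) and Proposition 5, at each of these stages the run with $g$ satisfies

$$
\Pr\big(Y_k\text{ meets }B_\sigma\big)\le q\,2^{-|\sigma|}+2^{1-k}.
$$

Since $x^*$ is interior to $B_\sigma$, a run that solves the problem has $Y_k$ meeting $B_\sigma$ for all large $k$. By Fatou's lemma, this has probability at most $q\,2^{-|\sigma|}$. Letting $|\sigma|\to\infty$ proves point ii).

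Point iii). Let $R$ denote the right-hand side of (7). For the upper bound, run the method of point i), but return the centers of an optimal covering of $K\cup\{\hat x_j\}$ by $q$ balls. If $X^*$ meets $K$, this list is within distance $R$ of $X^*$. Otherwise it is within $R+\operatorname{dist}(\hat x_j,X^*)$, which tends to $R$.

For the lower bound we may assume $K\ne\emptyset$, since otherwise $R=0$. Fix a method and $0<\gamma<R$, and choose $v$ with $R_q(K\cup\{v\})>\gamma$. The set $K\setminus\{v\}$ is dense in $K$, and $R_q$ is 1-Lipschitz for the Hausdorff distance. Hence there are $z_1,\dots,z_N\in K\setminus\{v\}$ and $\rho>0$ such that

$$
R_q(\{z_1,\dots,z_N,v\})>\gamma+\rho
$$

and such that the closed balls $B_i$ of center $z_i$ and radius $\rho$, together with $B_{N+1}=\{v\}$, are pairwise disjoint. Every list of $q$ points is then at distance greater than $\gamma$ from at least one of $B_1,\dots,B_{N+1}$.

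Let $f$ be a Lipschitz function equal to $i$ on $B_i$ for each $i$. Apply Proposition 4 with the roots $B_1,\dots,B_N$, and use the constraints $\tilde g_k(x)=\min\{g_k(x),\|x-v\|\}\in\mathcal B$. At stage $k$, run the method for $k$ steps with $\tilde g_k$, and choose an index $i_k$ such that

$$
\Pr\big(\operatorname{dist}(Y_k,B_{i_k})>\gamma\big)\ge\frac1{N+1}.
$$

If $i_k\le N$, split any leaf of the $i_k$-th tree, with $\eta=2^{-k}$ and the measure $\nu_k$ of this run. If $i_k=N+1$, set $g_{k+1}=g_k$.

In the limit problem, the feasible set consists of $v$ and the branch points. Let $i^*$ be the least index chosen infinitely often. The trees with smaller index are finite and contribute no feasible point, whereas $B_{i^*}$ contains one. Hence $X^*\subseteq B_{i^*}$. By Proposition 5, the run on the limit problem satisfies

$$
\limsup_k\ \Pr\big(\operatorname{dist}(Y_k,X^*)>\gamma\big)\ge\frac1{N+1}.
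$$

With at least this probability, the distance exceeds $\gamma$ infinitely often. So the asymptotic error is at least $\gamma$, and $\gamma<R$ was arbitrary. □

The difficult constraints belong to $\mathcal B$ itself, so knowing $L$ would not help. The objective function is fixed before the constraint, so knowing $f$ would not help either.

Estimating the optimal value is no easier. Suppose that a method produced numbers $\hat f_k\to f^*$. Adding an everywhere dense sequence of samples and returning the sample that minimizes $w+|f-\hat f_k|$ would solve the problem. Hence point ii) also holds for estimates of $f^*$.

### 4.3 Examples

All the following sets have the form (3), so that $d\le\kappa$.

**No information.** If $\kappa\equiv\infty$, then $\mathcal B=C(\mathcal D)$, only finite sets are coverable, and $K=\mathcal D$. The value (7) is $R_q(\mathcal D)$, which is attained without any evaluation. For $q=1$ it equals $\|u-l\|/2$, and the first centroid of DIRECT is an optimal answer. This does not conflict with [4], whose results guarantee that good points are generated, not that they are recognized.

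**Monotone constraints.** Let $\kappa(x,z)=\|x-z\|$ if $x\le z$ componentwise, and $\kappa(x,z)=\infty$ otherwise. This set contains all continuous nondecreasing functions, which have no common modulus of continuity. A sufficiently fine grid through $l$ is an $\varepsilon$-cover of $\mathcal D$, so $K=\emptyset$.

**A known singular set.** Let $\Gamma\subseteq\mathcal D$ be closed and nonempty, and let

$$
\kappa(x,z)=\|x-z\|\,\max\{1,\ \operatorname{dist}(x,\Gamma)^{-2},\ \operatorname{dist}(z,\Gamma)^{-2}\}.
$$

Compact sets disjoint from $\Gamma$ are coverable. For $z\in\Gamma$ and $\rho\le1$, the function $\min\{\rho^{-2}\|\cdot-z\|,\rho^{-1}\}$ belongs to $\mathcal B_\kappa$. Hence $d(x,z)=\infty$ for $x\ne z$, and only finite subsets of $\Gamma$ are coverable. It follows that $K$ is the set of condensation points of $\Gamma$. The class is solvable exactly when $\Gamma$ is countable.

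**Countably many dense singularities.** Let $\mathcal D=[0,1]$, and let $a_1,a_2,\dots$ be its rational points. Define the metrics

$$
\kappa_j(x,z)=\min\Big\{1,\ \Big|\frac1{x-a_j}-\frac1{z-a_j}\Big|\Big\},
$$

with value $1$ when exactly one argument equals $a_j$. Let $\kappa(x,z)=|x-z|+\sum_j2^{-j}\kappa_j(x,z)$. By dominated convergence, $\mathcal B_\kappa$ is equicontinuous at every irrational point.

For $z\ne a_j$, the function $2^{-j}\kappa_j(\cdot,z)$ belongs to $\mathcal B_\kappa$. Given a finite set $S$, we therefore have $d(x,z)\ge2^{-j}$ for all $x\in S$ once $z\ne a_j$ is close enough to $a_j$. So no open interval is coverable, and $K=\mathcal D$ by Proposition 2. Thus a known pointwise modulus at all but countably many points is not sufficient.

## 5 Exploiting weak derivatives and sign changes

Sobolev spaces are not admissible sets, but the proof of point ii) of Proposition 6 also applies to them.

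**Proposition 7** *Let $s\ge1$ be an integer and let $1\le r<\infty$. Consider the problems (1) whose constraints are continuous and belong to $W^{s,r}(\mathcal D)$.*

*i) If $sr>n$, the two-level algorithm of [4] with the tolerances (2) solves all of them.*

*ii) If $sr\le n$, then for every method there is a continuous nonnegative $g\in W^{s,r}(\mathcal D)$ such that minimizing the first coordinate subject to $g\le0$ has a unique solution, and the method solves this problem with probability zero.*

**Proof.** Point i). For $sr>n$, functions in $W^{s,r}(\mathcal D)$ are Hölder continuous with some positive exponent [1, Theorem 4.12]. The claim follows from Section 2.1.

Point ii). We give a smooth version of Proposition 4, with $c$ the first coordinate vector. Fix $\psi\in C^\infty(\mathbb R^n)$ with $0\le\psi\le1$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Start from $g_1\equiv1$ and a root ball that does not meet the boundary of the box.

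To split a leaf $\sigma$, choose two balls $B_\tau$, with centers $b_\tau$ and radii $\rho_\tau$, as required in Section 4.1. We ask in addition that the concentric balls of double radius be disjoint, lie in the interior of $B_\sigma$, and have total $\nu$-measure less than $\eta$. It suffices to take small radii and centers that are not atoms of $\nu$. For each child, subtract $2\cdot3^{-|\tau|}\psi_\tau$ from the current function, where $\psi_\tau(x)=\psi((x-b_\tau)/\rho_\tau)$. The limit function is

$$
g=1-\sum_{|\tau|\ge1}2\cdot3^{-|\tau|}\psi_\tau .
$$

There are at most $2^\ell$ nodes of depth $\ell$, so the series converges uniformly. At any point $x$, the nodes with $\psi_\tau(x)>0$ form a chain. If the chain has finite length $\ell$, then $g(x)\ge3^{-\ell}$. If it is infinite, then $x$ is a branch point, all these $\psi_\tau(x)$ equal $1$, and $g(x)=0$. Hence the conclusions of Proposition 4 hold with $\mathcal B=C(\mathcal D)$, and the proof of point ii) of Proposition 6 applies unchanged.

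Finally, for $|\alpha|\le s\le n/r$,

$$
\|\partial^\alpha\psi_\tau\|_{L^r}=\rho_\tau^{\,n/r-|\alpha|}\|\partial^\alpha\psi\|_{L^r}\le\|\partial^\alpha\psi\|_{L^r}.
$$

Since $\sum_\ell(2/3)^\ell<\infty$, the series also converges in $W^{s,r}(\mathcal D)$. □

Regularity is not the only useful information. Consider problems with one continuous equality constraint and no inequality constraints. We call such a problem *crossing* if $h$ takes both signs in every neighborhood of some solution. The two-level algorithm of [4] sees $h$ only through $w=|h|$. The next result shows that the final selection cannot be made from $f$ and $w$ alone.

**Proposition 8** *Let $S_j$ be the set of centroids and $\Delta_j$ the largest diagonal at iteration $j$ of the two-level algorithm of [4].*

*i) Let $\hat x_j$ minimize $f$ among the points $x\in S_j$ for which some $y\in S_j$ satisfies $\|x-y\|\le\Delta_j$ and $h(x)h(y)\le0$ (and let $\hat x_j=l$ if there is none). Then $\operatorname{dist}(\hat x_j,X^*)\to0$ for every crossing problem.*

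*ii) Every method that receives only the values of $f$ and $w$ solves some crossing problem with probability zero.*

**Proof.** Point i). Let $x^*$ be a solution at which $h$ changes sign, and let $\varepsilon>0$. Choose $a,b$ within distance $\varepsilon$ of $x^*$ with $h(a)>0>h(b)$. For large $j$, the centroids of hyperintervals containing $a$ and $b$ have the same signs of $h$ as $a$ and $b$, respectively.

These two hyperintervals are joined by a chain of hyperintervals that meet the segment $[a,b]$, consecutive ones having a common point. Some two consecutive centroids $x,y$ therefore satisfy $\|x-y\|\le\Delta_j$ and $h(x)h(y)\le0$, and both lie within $\varepsilon+\Delta_j$ of $x^*$. As $\varepsilon$ is arbitrary, $\limsup_jf(\hat x_j)\le f^*$. Every accumulation point $\bar x$ of $\{\hat x_j\}$ satisfies $h(\bar x)^2\le0$, and so it is a solution.

Point ii). Let $t(x)$ be the first coordinate of $x$, and take $f=t$. On problems in which $w$ depends only on $t$, the method induces a one-dimensional method, obtained by projecting its samples and lists. Let $g\ge0$ be the function constructed for the latter in Proposition 7, with $n=s=r=1$. Its zeros form a compact set with empty interior, away from the endpoints of the interval. Let $t^*$ be the least zero, and define

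$$
h(x)=\operatorname{sign}\big(t(x)-t^*\big)\,g\big(t(x)\big).
$$

This function is continuous, and $X^*=\{x\in\mathcal D: t(x)=t^*\}$. It is negative for $t(x)<t^*$ and takes positive values arbitrarily close to $X^*$, so the problem is crossing. Since $w=g\circ t$, the method solves it with probability zero. □

## 6 Conclusions

With general constraints, generating good points and recognizing them are different tasks. Continuity suffices for the first, as shown in [4], but not for the second. For admissible classes the kernel describes the obstruction completely. It decides solvability, it determines the least worst-case asymptotic error, and neither adaptivity nor randomization improves on a Tolerance Method with prescribed samples. For Hölder constraints, the tolerances (2) turn the algorithm of [4] into a convergent method with no further evaluations.

Our results are asymptotic and give no rates. The criterion also relies on closure under maxima and minima. For instance, continuous problems with exactly one feasible point are solvable by minimizing $w$ over a dense sequence, although their constraints satisfy no common bound of the form (3) with an empty kernel. A comparable criterion for general linear spaces of constraint functions, beyond Proposition 7, remains open.
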